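# The Polynomial-Time Rate of Covariance Estimation under Euclidean and Sliced Wasserstein Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an adversary moves each of $n$ Gaussian observations in $\mathbb R^d$, by a distance $\rho$ on average. The covariance matrix can still be estimated in operator norm at the rate $\sqrt{d/n}+\rho$, but the estimators known to attain this rate have no polynomial-time guarantee.

We give a polynomial-time estimator whose error is, up to logarithmic factors,
$$\sqrt{d/n}+\rho+\rho^{2/3}(d^2/n)^{1/6},$$
and prove matching lower bounds for statistical query algorithms and low-degree tests. The last term can exceed the minimax rate by a factor $d^{1/6}$. Both bounds extend to every transport order $r\in[1,2]$, to additional gross outliers, and to a stronger *sliced* adversary whose displacements are constrained only along each direction. If each direction may also use its own coupling, as in the max-sliced Wasserstein distance, we show under the bipartite planted clique conjecture that a factor of nearly $d^{1/6}$ is lost at every polynomial sample size.

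The estimator is a two-stage convex program, analyzed through a change of density that assigns an effective length to each displacement. The results show that local perturbations alone, which are computationally harmless for mean estimation, create a polynomial information–computation gap for covariance estimation.

## 1 Introduction

Data can be corrupted in two basic ways: a few records may be replaced outright, or all records may be displaced a little. The second kind of corruption is naturally measured by a Wasserstein distance. Concretely, let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors, and suppose that we see $z_i=x_i+\Delta_i$, where $n^{-1}\sum_i\|\Delta_i\|\le\rho$. How well can $\Sigma$ be estimated in polynomial time?

Without the time constraint, the optimal error in operator norm is $\sqrt{d/n}+\rho$ (Liu and Loh, 2022). The sample covariance does not attain it. Moving a fraction $\rho/R$ of the points by a distance $R$ respects the budget, yet it changes a variance by about $\rho R$. An estimator must therefore find such points, without knowing the direction in which they were moved.

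Pittas and Pensia (2024) note that earlier work on this problem provides no efficient algorithms. They also ask whether local corruptions create new information–computation gaps, and whether the computational picture changes when the budget is imposed only along each direction. For mean estimation they answer both questions negatively. We address both questions for covariance estimation.

**Table 1.** Error in operator norm, with $\gamma=d/\sqrt n$. Logarithmic factors are omitted and all rates are capped at one.

| Contamination | Minimax rate | Additional error in polynomial time | Type of lower bound |
|---|---|---|---|
| Euclidean or sliced, order 1 | $\sqrt{d/n}+\rho$ | $\rho^{2/3}\gamma^{1/3}$ | statistical query, low degree |
| Same, order $r$, outlier fraction $\eta$ | $\sqrt{d/n}+\rho+\eta$ | $\rho^{\frac{2r}{4-r}}\gamma^{\frac{2-r}{4-r}}+\sqrt{\eta\gamma}$ | statistical query, low degree |
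| Max-sliced, order 1, $\rho\le d^{-1/2}$ | $\sqrt{d/n}+\rho$ | at least $d^{1/6-o(1)}\rho$, for any polynomial $n$ | bipartite planted clique |

Our contributions are as follows.

1. We construct a polynomial-time estimator that attains the first two rows of Table 1 for all $n\ge d$, against an adaptive sliced adversary (Theorem 1).

2. We prove matching lower bounds, which hold already for independent Euclidean perturbations (Theorem 2). For $r=1$, error of order $\rho$ requires about $d^2/\rho^2$ samples in these computational models, while $d/\rho^2$ suffice statistically. Thus local corruption creates a new gap, and the gap is the same for the Euclidean and sliced adversaries.

3. We separate these two models from the max-sliced Wasserstein ball, by a reduction that applies to all polynomial-time algorithms (Theorem 3). In that ball, additional samples do not close the gap.

### 1.1 Notations

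We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\preceq$ for the semidefinite order. The letter $g$ denotes a standard normal scalar, and $C$ an absolute constant. The relation $a\lesssim b$ means $a\le(C\log en)^Cb$. We put $\ell=(C_0\log en)^{C_0}$, where the absolute constant $C_0$ is fixed in Lemma 1.

Throughout, $n\ge d$, $\gamma=d/\sqrt n$, $r\in[1,2]$, $\rho\in(0,1/4]$ and $\eta\in[0,1/4]$. As is customary, we ignore numerical precision when solving convex programs and sampling continuous distributions.

### 1.2 Contamination Models

Let $x_1,\dots,x_n$ be i.i.d. $N(0,\Sigma)$, with $0\preceq\Sigma\preceq I$.

**Definition 1 (Contaminations).** In the first two models, an adversary inspects the sample and chooses vectors $\Delta_1,\dots,\Delta_n$ and a set $O$ of at most $\eta n$ indices. We observe $z_i=x_i+\Delta_i$ for $i\notin O$, and arbitrary $z_i$ for $i\in O$.

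1. **Euclidean contamination (EC):** $n^{-1}\sum_i\|\Delta_i\|^r\le\rho^r$.
2. **Sliced contamination (SC):** $n^{-1}\sum_i|\langle v,\Delta_i\rangle|^r\le\rho^r$ for every unit vector $v$.
3. **Max-sliced contamination (MC):** here $r=1$ and $\eta=0$. We observe i.i.d. $z_i\sim Q$, where for every unit $v$ the law of $\langle v,z_1\rangle$ is within $W_1$ distance $\rho$ of $N(0,v^\top\Sigma v)$.

For $\eta=0$, EC is the joint contamination of Chao and Dobriban (2023), with the budget imposed on the realized sample. For $r=1$, SC is the strong local contamination of Pittas and Pensia (2024). It contains EC, and it allows every point to move a distance of order $\rho\sqrt d$. In SC, one pairing of clean and observed points serves all directions. In MC, the coupling may depend on the direction.

### 1.3 Estimators and Rates

An estimator *achieves error* $\delta$ if $\|\widehat\Sigma-\Sigma\|\le\delta$ with probability at least $0.9$, for every $\Sigma$ and every allowed contamination. It may depend on $r,\rho,\eta$. Define
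$$
\delta_{\rm stat}=\sqrt{d/n}+\rho+\eta,\qquad
\delta_{\rm comp}=\max\Big\{\rho^{\frac{2r}{4-r}}\gamma^{\frac{2-r}{4-r}},\ \sqrt{\eta\gamma}\Big\}.
$$
The following benchmark follows from standard arguments, recalled in Appendix A.2.

**Proposition 1 (Minimax rate).** In each of the three models, the smallest achievable error is $\delta_{\rm stat}$, up to absolute constants.

### 1.4 Related Work

Zhu, Jiao and Steinhardt (2022) and Liu and Loh (2022) study second-moment and covariance estimation under $W_1$ perturbations, using minimum distance and adversarially trained estimators. Nietert, Goldfeld and Shafiee (2024) and Pittas and Pensia (2024) give efficient algorithms for means and distributions under combined local and global corruption. The latter also treat principal components.

For outliers alone, Chen, Gao and Ren (2018) find the minimax rate. Diakonikolas et al. (2016) and Kothari, Manohar and Zhang (2022) obtain efficient estimators from the relation between Gaussian second and fourth moments, which our second stage also uses. Diakonikolas, Kane and Stewart (2017) give statistical query evidence that about $d^2$ samples are needed.

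The closest algorithmic work is that of Diakonikolas, Hopkins, Pensia and Tiegel (2024). They certify sparse singular values of Gaussian matrices, and the term $\sqrt{\eta\gamma}$ appears in their upper and lower bounds. Part (iv) of our Lemma 1 is a version of their certificate. We prove it directly, with a rearrangement of indices familiar from Hopkins, Shi and Steurer (2015) and Ge and Ma (2015).

Results for outliers do not give our rate by the natural reduction. Adding Gaussian noise turns an i.i.d. Euclidean $W_1$ perturbation into an outlier fraction of order $\rho$. This leads to error $\sqrt{\rho\gamma}$, which exceeds $\rho^{2/3}\gamma^{1/3}$ by the factor $(\gamma/\rho)^{1/6}$. It does not apply to SC at all.

The hard instance in Theorem 2 is a noisy planted sparse vector, as in Mao and Wein (2021) and Diakonikolas et al. (2024), calibrated here to a transport budget. The statistical query argument follows the moment method of Diakonikolas, Kane, Ren and Sun (2023). Hopkins and Li (2019) give reduction-based barriers for robust mean estimation over non-Gaussian classes. In Theorem 3, the clean distribution is Gaussian.

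## 2 Euclidean and Sliced Contaminations

**Theorem 1 (Polynomial-time estimation).** Under SC, and hence under EC, there is a polynomial-time estimator that achieves error $\lesssim\delta_{\rm stat}+\delta_{\rm comp}$.

**Phase transitions.** For $r=1$ and $\eta=0$, the rate has three regimes:
$$
\begin{cases}
\sqrt{d/n}, & \rho\le d^{1/4}/\sqrt n,\\
\rho^{2/3}(d^2/n)^{1/6}, & d^{1/4}/\sqrt n\le\rho\le d/\sqrt n,\\
\rho, & \rho\ge d/\sqrt n.
\end{cases}
$$
Its ratio to the minimax rate is largest at $\rho=\sqrt{d/n}$, where it is of order $d^{1/6}$ for all $n\ge d^{4/3}$. Equivalently, up to logarithms, error $\delta\ge\rho$ is achieved with $d/\delta^2+\rho^4d^2/\delta^6$ samples. For every $r<2$ there are parameters with a polynomial gap. At $r=2$ the local term of $\delta_{\rm comp}$ is $\rho^2$, and this gap disappears.

**Origin of the exponent.** Displacements shorter than $R$ contribute at most $\rho^rR^{2-r}$ to a second moment. Longer ones affect a fraction $\alpha\le(\rho/R)^r$ of the points, and an efficient algorithm can limit their effect to about $\sqrt{\alpha\gamma}$. The rate comes from balancing these two quantities.

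### 2.1 Upper Bound

We look for matrices $B_i$ that stand in for $x_ix_i^\top$. They must be close to the data, and no small group of them may carry much variance.

**Closeness to the data.** Set
$$
R=\max\{1,(\gamma/\rho^r)^{1/(4-r)}\},\qquad \alpha=\eta+3(\rho/R)^r,\qquad \kappa=6\ell\big(\rho+d/n+\rho^rR^{2-r}\big).
$$
Note that $\alpha\le1$. A list $B=(B_1,\dots,B_n)$ of positive semidefinite matrices is *admissible* if there are $w\in[0,1]^n$ and symmetric matrices $F_i$ with
$$
\frac1n\sum_i(1-w_i)\le\alpha,\qquad -F_i\preceq B_i-w_iz_iz_i^\top\preceq F_i,\qquad \frac1n\sum_iF_i\preceq\kappa I. \tag{1}
$$

**Variance of small groups.** Define
$$\mathcal S_\alpha(B)=\max_M\ \frac1n\sum_{i=1}^n\langle M_{ii},B_i\rangle .$$
The maximum is over $M\succeq0$ with *symmetric* $d\times d$ blocks $(M_{ij})_{0\le i,j\le n}$ such that
$$M_{0i}=M_{ii},\qquad \operatorname{tr}M_{00}\le1,\qquad \sum_{i\ge1}\operatorname{tr}M_{ii}\le\alpha n .$$
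For a unit vector $v$ and a set $J$ with $|J|\le\alpha n$, we may take $M_{ij}=u_iu_j^\top$ with $u_0=v$ and $u_i=\mathbf 1\{i\in J\}v$. Therefore
$$\frac1n\sum_{i\in J}v^\top B_iv\le\mathcal S_\alpha(B). \tag{2}$$

**The estimator.** Put
$$
\beta=2\kappa+3\ell\big(\alpha+\sqrt{d/n}\big),\qquad
\Lambda=\ell\big(\sqrt{\alpha(1+\gamma)}+\sqrt{d/n}\big),\qquad
\Gamma=7\ell\gamma+9\alpha+12(\beta+\Lambda)^2 .
$$

1. Find an admissible $B$ with $\mathcal S_\alpha(B)\le\Lambda$, and let $\widehat\Sigma_1=n^{-1}\sum_iB_i$. If $n<d^2$, return $\widehat\Sigma_1$.
2. Otherwise, let $S$ be $\widehat\Sigma_1$ with its eigenvalues capped at one. Find an admissible $B$ for which
$$6(v^\top Sv)^2+\Gamma\|v\|^4-\frac1n\sum_i\big(v^\top(B_i-3S)v\big)^2 \tag{3}$$
is a sum of squares of quadratic forms in $v$. Return $n^{-1}\sum_iB_i$.

If either program is infeasible, return zero.

Both stages run in polynomial time. The constraints (1) are semidefinite. The function $\mathcal S_\alpha$ is convex, and the semidefinite program that defines it supplies a separation oracle. Condition (3) asks for a symmetric matrix $W$ with
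$$\langle v\otimes v,W(v\otimes v)\rangle\equiv6(v^\top Sv)^2+\Gamma\|v\|^4,\qquad W\succeq\frac1n\sum_i\operatorname{vec}(B_i-3S)\operatorname{vec}(B_i-3S)^\top .$$
The first requirement is linear, and the second is a linear matrix inequality by the Schur complement.

The analysis uses the following properties of the clean sample, proved in Appendix A.1. Let $\Sigma_n=n^{-1}\sum_ix_ix_i^\top$, $A_i=x_ix_i^\top-\Sigma$, $K_n=n^{-1}\sum_i\operatorname{vec}(A_i)\operatorname{vec}(A_i)^\top$ and $K=\mathbb EK_n$.

**Lemma 1 (Regularity of Gaussian samples).** If $C_0$ is large enough, the following hold together with probability at least $1-(10\log en)^{-1}$.

- (i) $\|\Sigma_n-\Sigma\|\le\ell\sqrt{d/n}$.
- (ii) For all $c\in[0,1]^n$, $\ \|n^{-1}\sum_ic_ix_ix_i^\top\|\le\ell\,(n^{-1}\sum_ic_i+d/n)$.
- (iii) For all $v$ and $t$, $\ |n^{-1}\#\{i:\langle v,x_i\rangle^2>t\}-\mathbb P(v^\top\Sigma v\,g^2>t)|\le\ell\sqrt{d/n}$.
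- (iv) $\mathcal S_\alpha(x_1x_1^\top,\dots,x_nx_n^\top)\le\Lambda$.
- (v) If $n\ge d^2$, then $\|K_n-K\|\le\ell\gamma$.

*Proof of Theorem 1.* We work on the event of Lemma 1. Lemma 2 below provides effective lengths $\tau_i>0$ with
$$\frac1n\sum_i\tau_i^r\le3\rho^r,\qquad \frac1n\sum_i\tau_i^{r-2}\Delta_i\Delta_i^\top\preceq3\rho^rI. \tag{4}$$
Let $G=\{i\notin O:\tau_i\le R\}$. By Markov's inequality, $|G^c|\le\alpha n$.

**The clean points are admissible.** For $i\in G$, set $c_i=\min\{1,\rho^{r-1}\tau_i^{2-r}\}$ and
$$w_i^*=1,\qquad B_i^*=x_ix_i^\top,\qquad F_i^*=c_ix_ix_i^\top+(1+c_i^{-1})\Delta_i\Delta_i^\top .$$
For $i\notin G$, set $c_i,w_i^*,B_i^*,F_i^*$ to zero. The middle constraint of (1) holds because $\pm(x\Delta^\top+\Delta x^\top)\preceq cxx^\top+c^{-1}\Delta\Delta^\top$ for all $c>0$.

Since $2-r\le r$, Jensen's inequality and (4) give $n^{-1}\sum_ic_i\le3\rho$. On $G$ we also have $1+c_i^{-1}\le(2R^{2-r}+\rho^{1-r})\tau_i^{r-2}$. Hence, by (ii) and (4),
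$$\Big\|\frac1n\sum_iF_i^*\Big\|\le\ell(3\rho+d/n)+6\rho^rR^{2-r}+3\rho\le\kappa .$$
So $B^*$ is admissible.

**Only the points outside $G$ matter.** Let $B$ be any admissible list, with witnesses $w,F$. Fix a unit vector $v$, and write $a_i=\langle v,x_i\rangle^2$ and $b_i=v^\top B_iv\ge0$. For $i\in G$,
$$|b_i-a_i|\le v^\top F_iv+v^\top F_i^*v+(1-w_i)a_i .$$
All $F_i$ are positive semidefinite by (1). Summing and using (ii) therefore gives
$$\frac1n\sum_{i\in G}|b_i-a_i|\le2\kappa+\ell(\alpha+d/n)\le\beta. \tag{5}$$
By (ii), we also have $n^{-1}\sum_{i\notin G}a_i\le\ell(\alpha+d/n)$. Combining this with (i) and the first inequality of (5),
$$\Big|\frac1n\sum_ib_i-v^\top\Sigma v\Big|\le\beta+\frac1n\sum_{i\notin G}b_i. \tag{6}$$

**First stage.** The function $\mathcal S_\alpha$ is monotone in the semidefinite order, so $B^*$ is feasible by (iv). By (2) and (6), $\|\widehat\Sigma_1-\Sigma\|\le\beta+\Lambda$. If $n<d^2$, then $\gamma>1$, and this bound is $\lesssim\beta+\sqrt{\alpha\gamma}$.

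**Second stage: feasibility.** Let $n\ge d^2$. Capping moves $\widehat\Sigma_1$ by at most $\beta+\Lambda$, so $0\preceq S\preceq I$ and $\|S-\Sigma\|\le2(\beta+\Lambda)$. Write $s=v^\top Sv$, $q=v^\top\Sigma v$ and $q_n=v^\top\Sigma_nv$. The matrix $K$ represents the quartic form $2q^2$. Expanding around $q$ gives the polynomial identity
$$\frac1n\sum_i(a_i-3s)^2=6s^2+3(q-s)^2+2(q_n-q)(q-3s)+\langle v\otimes v,(K_n-K)(v\otimes v)\rangle .$$

For any symmetric $W$, the form $\|W\|\|v\|^4-\langle v\otimes v,W(v\otimes v)\rangle$ is a sum of squares. Taking $W=U\otimes U'$ covers products $(v^\top Uv)(v^\top U'v)$. So, in the sum-of-squares order, the last three terms above are at most
$$\big(12(\beta+\Lambda)^2+6\ell\sqrt{d/n}+\ell\gamma\big)\|v\|^4 .$$
Passing from $(x_ix_i^\top)$ to $B^*$ deletes the squares with $i\notin G$ and adds $9s^2|G^c|/n$, which is at most $9\alpha\|v\|^4$ in the same order. Since $\sqrt{d/n}\le\gamma$, the list $B^*$ satisfies (3).

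**Second stage: accuracy.** Let $B$ be admissible and satisfy (3), and fix a unit $v$. We show that the points of $G$ use up almost all of the allowance in (3).

Let $T=4\log en$ and $h(b)=(\min\{b,T\}-3s)^2$ for $b\ge0$. Since $3s\le T$, the function $h$ is $2T$-Lipschitz, has total variation at most $2T^2$, and satisfies $0\le h(b)\le\min\{T^2,(b-3s)^2\}$. Moreover,
$$\mathbb E\,h(qg^2)\ge\mathbb E(qg^2-3s)^2-\mathbb E\big[g^4\mathbf 1\{g^2>T\}\big]\ge6s^2-C/n .$$
Using (5), the bound $|G^c|\le\alpha n$, and (iii), we obtain
$$\frac1n\sum_{i\in G}(b_i-3s)^2\ge\frac1n\sum_{i=1}^nh(a_i)-2T\beta-T^2\alpha\ge6s^2-CT^2\beta .$$
Subtracting this from (3) gives $n^{-1}\sum_{i\notin G}(b_i-3s)^2\lesssim\Gamma+\beta$. By Cauchy–Schwarz,
$$\frac1n\sum_{i\notin G}b_i\lesssim\alpha+\sqrt{\alpha(\Gamma+\beta)}\lesssim\beta+\sqrt{\alpha\gamma}.$$
The last step uses $\alpha\le\min\{1,\beta\}$, and $\sqrt\alpha\,\Lambda\lesssim\beta$, which holds because $\gamma\le1$. By (6), the error is again $\lesssim\beta+\sqrt{\alpha\gamma}$.

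**Conclusion.** The choice of $R$ gives $\gamma\le\rho^rR^{4-r}$, so $\sqrt{\alpha\gamma}\le\sqrt{\eta\gamma}+2\rho^rR^{2-r}$. Also $\beta\lesssim\delta_{\rm stat}+\rho^rR^{2-r}$. Finally, $\rho^rR^{2-r}\le\rho+\delta_{\rm comp}$. ∎

The next lemma is a finite form of the change of density theorem of Maurey (1974). For $r=1$, Pittas and Pensia (2024) prove the related fact that a large subset of the displacements has bounded second moment.

**Lemma 2 (Effective lengths).** Under SC, there are $\tau_i>0$ that satisfy (4).

*Proof.* Let $V$ maximize $f(V)=n^{-1}\sum_i(\Delta_i^\top V\Delta_i+\rho^2)^{r/2}$ over $V\succeq0$ with $\operatorname{tr}V=1$. Put $\tau_i^2=\Delta_i^\top V\Delta_i+\rho^2$. For $\zeta\sim N(0,V)$,
$$\mathbb E|g|^r\cdot\frac1n\sum_i(\Delta_i^\top V\Delta_i)^{r/2}=\mathbb E\,\frac1n\sum_i|\langle\zeta,\Delta_i\rangle|^r\le\rho^r\,\mathbb E\|\zeta\|^r\le\rho^r .$$
Since $\mathbb E|g|^r\ge2/\pi$ and $t\mapsto t^{r/2}$ is subadditive, $n^{-1}\sum_i\tau_i^r\le(1+\pi/2)\rho^r\le3\rho^r$.

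The gradient of $f$ at $V$ is $\frac r2H$, where $H=n^{-1}\sum_i\tau_i^{r-2}\Delta_i\Delta_i^\top$. Optimality gives $\langle H,vv^\top-V\rangle\le0$ for every unit $v$. Hence $\|H\|\le\langle H,V\rangle\le n^{-1}\sum_i\tau_i^r$. ∎

### 2.2 A Matching Lower Bound

We use two standard models of computation: polynomial tests of bounded degree, and statistical queries. In the second, $n$ samples are replaced by the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). Given $f:\mathbb R^d\to[0,1]$ with mean $p$, this oracle returns $p$ up to an error $\max\{1/n,\sqrt{p(1-p)/n}\}$.

**Theorem 2 (Computational lower bound).** Let $D$ be an even integer larger than an absolute constant. Put $\delta=\min\{1,\delta_{\rm comp}\}/D^2$, and suppose that $\delta\ge\delta_{\rm stat}$. For a unit vector $u$, let $\Sigma_u=I-\delta uu^\top$. There are distributions $Q_u$ with the following properties.

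- (a) An i.i.d. sample from $Q_u$ can be coupled to one from $N(0,\Sigma_u)$ so that the EC budgets hold with probability at least $1-D^{-2}$.
- (b) Let $\mathbb E_0$ refer to $n$ samples from $N(0,I)$, and $\mathbb E_1$ to $n$ samples from $Q_u$ with $u$ uniform. Every polynomial $f$ of degree at most $D$ satisfies
$$|\mathbb E_1f-\mathbb E_0f|^2\le(e^{512/D^2}-1)\operatorname{Var}_0f .$$
- (c) Every estimator that makes at most $e^D/10$ queries to $\mathrm{VSTAT}(n)$ has, for some valid oracle, error at least $\delta/2$ with probability at least $0.4$. This happens either on $N(0,I)$, or on some $Q_u$ with target $\Sigma_u$.

An estimator with error below $\delta/2$ distinguishes the two hypotheses in (b), by thresholding $\|\widehat\Sigma-I\|$. With $D$ of order $\log^2(en)$, the bound matches Theorem 1 up to logarithms. If the condition $\delta\ge\delta_{\rm stat}$ fails for this $D$, then Theorem 1 is already matched by Proposition 1. So all parameter values are covered.

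*Proof.* **The hard perturbation.** In this proof, put $R^2=\gamma/(D^2\delta)$ and $\alpha=\delta/R^2$. Let $Q_u$ be the law of
$$x+R\xi u,\qquad x\sim N(0,\Sigma_u),$$
where $\xi$ is independent of $x$, equals $\pm1$ with probability $\alpha/2$ each, and is zero otherwise. The moved points exactly restore the missing variance along $u$.

The number $\delta_{\rm comp}$ is a weighted geometric mean of $\gamma$ with either $\rho^r$ or $\eta$, and by assumption it exceeds both $\rho^r$ and $\eta$. Hence $\gamma\ge\delta_{\rm comp}$, so $R\ge1$ and $\alpha\le1$. Put $y=16DR^4/d$. Since $\delta\ge\gamma/\sqrt d$,
$$y\le16/D^3\le1/4,\qquad \alpha y=16/(D\sqrt n). \tag{7}$$

**Budgets.** If $\delta_{\rm comp}=\sqrt{\eta\gamma}$, then $\alpha=D^2\delta^2/\gamma\le\eta/D^2$, and we count the moved points as outliers. Otherwise, the expected transport cost is
$$\alpha R^r=D^{-2}(D^2\delta)^{(4-r)/2}\gamma^{-(2-r)/2}\le\rho^r/D^2 .$$
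In both cases, Markov's inequality gives (a).

**Hermite coefficients.** Let $h_k$ be the orthonormal Hermite polynomials. The density of $Q_u$ relative to $N(0,I)$ is square integrable, and equals $\sum_k\lambda_kh_k(\langle u,z\rangle)$. The Hermite generating function gives
$$\lambda_k=\mathbb E(R\xi+\mathrm i\sqrt\delta\,g)^k/\sqrt{k!}.$$
Thus $\lambda_k=0$ for odd $k$ and for $k=2$. For even $k\ge4$, we use $\mathbb Eg^k\le\sqrt{k!}$ and $\delta^{k/2}\le\delta\le\alpha R^k$ to get
$$|\lambda_k|\le2^{k-1}\big(\alpha R^k/\sqrt{k!}+\delta^{k/2}\big)\le\alpha(2R)^k. \tag{8}$$
For independent uniform $u,u'$ and even $j$, we will also use
$$\|\mathbb Eu^{\otimes j}\|_F^2=\mathbb E\langle u,u'\rangle^j\le\min\{1,j/d\}^{j/2}. \tag{9}$$

**Low-degree tests.** Under $N(0,I)$, the inner product of $h_k(\langle u,\cdot\rangle)$ and $h_k(\langle u',\cdot\rangle)$ is $\langle u,u'\rangle^k$. So the projection of the likelihood ratio onto degrees at most $D$ has squared norm
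$$\sum_{k_1+\dots+k_n\le D}\mathbb E\langle u,u'\rangle^{k_1+\dots+k_n}\prod_i\lambda_{k_i}^2
\le\Big(\sum_k\lambda_k^2(D/d)^{k/2}\Big)^n\le\Big(1+\alpha^2\sum_{j\ge2}y^j\Big)^n .$$
By (7), this is at most $e^{512/D^2}$. Cauchy–Schwarz gives (b).

**Statistical queries.** Fix a query $f$, with mean $p_0$ under $N(0,I)$ and mean $p_u$ under $Q_u$. Its Hermite coefficient tensors satisfy $\sum_{k\ge1}\|f_k\|_F^2\le p_0(1-p_0)$, and
$$p_u-p_0=\sum_{k\ge4}\lambda_k\langle f_k,u^{\otimes k}\rangle .$$
We have $\mathbb E_u\langle f_k,u^{\otimes k}\rangle^D=\langle f_k^{\otimes D},\mathbb Eu^{\otimes kD}\rangle$. By (9), the $L^D$ norm of $u\mapsto\langle f_k,u^{\otimes k}\rangle$ is therefore at most $\|f_k\|_F\min\{1,kD/d\}^{k/4}$.

Now use the first bound in (8), together with $k!\ge k^{k/2}$, $\delta\le1/16$ and $\delta^2\le\alpha R^4$. This gives
$$\sum_{k\ge4}|\lambda_k|\min\{1,kD/d\}^{k/4}\le\sum_{k\ge4\text{ even}}\Big(\alpha y^{k/4}+(4\delta)^{k/2}\frac{kD}d\Big)\le C\alpha y .$$
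By (7) and Markov's inequality, $|p_u-p_0|\le\frac12\sqrt{p_0(1-p_0)/n}$ except with probability $(C/D)^D\le e^{-D}$ over $u$. In that case $p_0$ is a valid answer for $Q_u$, because $p_0(1-p_0)\le p_u(1-p_u)+|p_u-p_0|$.

Answer every query with $p_0$. By a union bound, the whole transcript is also valid for $Q_u$ with probability at least $0.9$. The output cannot be at distance less than $\delta/2$ from both $I$ and $\Sigma_u$. So the two failure probabilities sum to at least $0.9$, which proves (c). ∎

## 3 Max-Sliced Contaminations

Under SC with $r=1$ and $\eta=0$, Theorem 1 gives error $\lesssim\rho$ once $n\ge d^2/\rho^2$. The model MC has the same minimax rate. We now show that no polynomial sample size gives a comparable guarantee there.

**Condition 1 (Bipartite planted clique; Brennan and Bresler, 2020).** Let $m$ and $d$ be polynomially related, and let $k_1=o(\sqrt m)$ and $k_2=o(\sqrt d)$. No randomized polynomial-time test distinguishes the following two matrices with both error probabilities tending to zero: a uniform $m\times d$ binary matrix, and such a matrix with a uniformly chosen $k_1\times k_2$ submatrix set to one.

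**Theorem 3 (Hardness at every polynomial sample size).** Assume Condition 1. Fix $b\ge1/2$ and $c>0$, and let $\rho=d^{-b}$. Under MC, no estimator with time and sample size polynomial in $d$ achieves error $d^{1/6-c}\rho$ for all large $d$.

The reduction resamples the rows of the matrix and adds Gaussian noise that cancels their empirical covariance. This removes the leading sampling fluctuation in every direction. If rows were planted, it also leaves the other points with too little variance in the planted direction.

*Proof.* In this section, $\ell$ and $\lesssim$ are defined with $m$ in place of $n$. Set
$$m=\lceil d^{2b+1/3+c}\rceil,\quad \mu=1/\log m,\quad k_1=\lfloor\mu\sqrt m\rfloor,\quad k_2=\lfloor\mu\sqrt d\rfloor,\quad \theta=d^{-1/12},$$
and put $\alpha=k_1/m$ and $R=\mu\sqrt{k_2}$. Note that $m\ge d^{4/3}$.

**Making the entries Gaussian.** This step is standard (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018). Let $\phi_\mu$ be the $N(\mu,1)$ density. Replace each one by a draw from $\phi_\mu$. Replace each zero, using rejection sampling, by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$.

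Since $\int(\phi_\mu-2\phi_0)_+\le\mathbb P(\mu g+\mu^2/2>\log2)=m^{-\omega(1)}$, a fair bit becomes standard normal up to total variation $m^{-\omega(1)}$. So, up to total variation $o(1)$, the rows are
$$y_j=g_j+R\,\mathbf 1\{j\in J\}\,u,\qquad j=1,\dots,m .$$
Here $u$ is a unit vector, and the $g_j$ are i.i.d. $N(0,I)$, independent of $(J,u)$. Under the null $J=\emptyset$, and under the alternative $|J|=k_1$.

**The contaminated distribution.** Let $V=m^{-1}\sum_jy_jy_j^\top$ and $V_0=m^{-1}\sum_jg_jg_j^\top$. With probability $1-o(1)$, parts (i)–(iii) of Lemma 1 hold for $g_1,\dots,g_m$. Then $\|V_0\|\le2$ and $\|V\|\le2\|V_0\|+2\alpha R^2\le6$.

Let $Q$ be the law of $\theta\varepsilon y_j+\zeta$. Here $j$ is a uniform index, $\varepsilon$ is a uniform sign, and $\zeta\sim N(0,I/2-\theta^2V)$, all independent. The reduction can draw any polynomial number of samples from $Q$. Define
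$$\Sigma=I/2-\theta^2(V-V_0).$$
For large $d$, we have $0\preceq\Sigma\preceq I$ and $I/4\preceq I/2-\theta^2V\preceq I$.

**Bounding the distance.** Replacing $y_j$ by $g_j$ changes $Q$ by at most $\alpha\theta R$ in $W_1$. After this replacement, apply Lemma 3 below to each unit $v$, with $\sigma^2=1/2-\theta^2v^\top Vv$. It shows that the $W_1$ distance between the $v$-marginals of $Q$ and $N(0,\Sigma)$ is
$$\lesssim\alpha\theta R+\theta^4\sqrt{d/m}+\theta^2d/m\lesssim d^{1/6}/\sqrt m\le d^{-c/2}\rho .$$
The second step uses $m\ge d^{4/3}$. Thus, for large $d$ and under both hypotheses, $Q$ is a valid MC contamination of $N(0,\Sigma)$.

**The test.** Under the null, $\Sigma=I/2$. Under the alternative, $u^\top(V-V_0)u$ has mean $\alpha R^2$ and standard deviation $2\alpha R/\sqrt{k_1}$. So, with probability $1-o(1)$,
$$\|\Sigma-I/2\|\ge\theta^2\alpha R^2/2\gtrsim d^{1/3}/\sqrt m\gtrsim d^{1/6-c/2}\rho .$$
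For large $d$, this exceeds $2d^{1/6-c}\rho$.

Suppose the estimator existed. Run it on samples from $Q$, and declare a planted submatrix if $\|\widehat\Sigma-I/2\|>d^{1/6-c}\rho$. On the events above, this test is correct with probability at least $0.9$. A majority vote over $d$ independent runs makes both error probabilities tend to zero, contradicting Condition 1. ∎

**Lemma 3 (Smoothed projections).** Suppose that $g_1,\dots,g_m$ satisfy parts (i)–(iii) of Lemma 1 with covariance $I$, and that $\|V_0\|\le2$. Let $v$ be a unit vector, $\sigma\in[1/2,1]$, and $Y=\langle v,g_j\rangle$ with $j$ uniform. Put $q=v^\top V_0v$. Then
$$W_1\big(\operatorname{Law}(\theta\varepsilon Y+\sigma g),\ N(0,\sigma^2+\theta^2q)\big)\lesssim\theta^4\sqrt{d/m}+\theta^2d/m .$$

*Proof.* Let $f$ be 1-Lipschitz, and put $F(s)=\mathbb Ef(\varepsilon s+\sigma g)$. The function $F$ is even, and its derivatives of orders one to four are bounded by $C$. For $t\ge0$, define
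$$H(t)=F(\theta\sqrt t)-F(0)-F''(0)\theta^2t/2 .$$
Taylor's theorem gives $|H'(t)|\le C\min\{\theta^2,\theta^4t\}$.

Since $\mathbb EY^2=q$, the expectations of $f$ under the two laws differ by $\mathbb EH(Y^2)-\mathbb EH(qg^2)$. By (i),
$$|\mathbb EH(qg^2)-\mathbb EH(g^2)|\le C\theta^4|q-1|\lesssim\theta^4\sqrt{d/m}.$$
It remains to bound
$$\mathbb EH(Y^2)-\mathbb EH(g^2)=\int_0^\infty H'(t)\big(\mathbb P(Y^2>t)-\mathbb P(g^2>t)\big)\,dt .$$
By (iii), the range $t\le2\ell$ contributes $\lesssim\theta^4\sqrt{d/m}$.

For the remaining range, let $E=\mathbb E[Y^2\mathbf 1\{Y^2>2\ell\}]$. Part (ii) gives
$$E\le\ell\,\mathbb P(Y^2>2\ell)+\ell d/m\le E/2+\ell d/m,$$
so $E\le2\ell d/m$. Also $\mathbb E(g^2-2\ell)_+\le C/m$. Hence $t>2\ell$ contributes $\lesssim\theta^2d/m$. Kantorovich–Rubinstein duality completes the proof. ∎

## 4 Discussion

For Euclidean and sliced contamination, our upper and lower bounds agree up to logarithms for all $n\ge d$, all budgets, and all orders $r\in[1,2]$. We have not optimized the logarithms, and the estimator needs to know the budgets.

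The lower bound of Theorem 2 is unconditional for statistical queries and low-degree tests. For general algorithms it is evidence only, since low-degree predictions can fail (Jia and Vijayaraghavan, 2026). Theorem 3 covers all polynomial-time algorithms under Condition 1, but it uses couplings that depend on the direction. Two questions remain open: whether a similar reduction exists for EC, and whether $1/6$ is the optimal exponent for MC.

## Appendix A Proofs

### A.1 Proof of Lemma 1

We use three published facts.

- **Matrix Rosenthal inequality** (Tropp, 2016). Let $Z=\sum_iZ_i$ be a sum of independent centered $p_1\times p_2$ matrices. Then
$$\mathbb E\|Z\|^2\le C\log^2(p_1+p_2)\Big(\|\mathbb EZZ^\top\|+\|\mathbb EZ^\top Z\|+\mathbb E\max_i\|Z_i\|^2\Big). \tag{10}$$
- **Decoupling** (de la Peña and Giné, 1999, Theorem 3.1.1). Let $(x_i)$ be independent, $(x_i')$ an independent copy, and $f_{ij}$ integrable functions with values in a normed space. Then $\mathbb E\|\sum_{i\ne j}f_{ij}(x_i,x_j)\|\le C\,\mathbb E\|\sum_{i\ne j}f_{ij}(x_i,x_j')\|$.
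- **VC inequality** (Vershynin, 2018, Theorem 8.3.23). For a class of sets of VC dimension $O(d)$, the expected largest deviation of empirical from true probabilities is at most $C\sqrt{d/n}$.

For every part except (ii), it suffices to bound an expectation up to logarithms and apply Markov's inequality.

**Parts (i)–(iii).** Part (i) is the standard bound $\mathbb E\|\Sigma_n-\Sigma\|\le C\sqrt{d/n}$. Part (iii) is the VC inequality for unions of two halfspaces.

For (ii), fix a set $J$ of size $k\ge1$. The Gaussian singular value bound gives $\|\sum_{i\in J}x_ix_i^\top\|^{1/2}\le\sqrt k+\sqrt d+t$, except with probability $e^{-t^2/2}$. Take $t^2=Ck\log en$ and a union bound over all $J$. This proves (ii) for indicator vectors. The general case follows by writing $c_i=\int_0^1\mathbf 1\{c_i>t\}\,dt$.

**Part (v).** For $\|H\|_F=1$, we have $\mathbb E\langle A_i,H\rangle^2\le2$, and $\mathbb E\langle A_i,H\rangle^4\le C$ by hypercontractivity. Also $\mathbb E\|A_i\|_F^4\le Cd^4$ and $\mathbb E\max_i\|A_i\|_F^4\lesssim d^4$.

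Let $Z_i=\operatorname{vec}(A_i)\operatorname{vec}(A_i)^\top-K$. By Cauchy–Schwarz,
$$\|\mathbb EZ_i^2\|\le\sup_{\|H\|_F=1}\mathbb E\big[\|A_i\|_F^2\langle A_i,H\rangle^2\big]\le Cd^2 .$$
So (10) gives, for every $n\ge d$,
$$\mathbb E\|K_n-K\|\lesssim\gamma+\gamma^2,\qquad \mathbb E\|K_n\|\lesssim1+\gamma^2. \tag{11}$$
The first bound proves (v).

**Part (iv).** The map $M_{ij}\mapsto\Sigma^{1/2}M_{ij}\Sigma^{1/2}$ preserves the constraints that define $\mathcal S_\alpha$. So we may assume $\Sigma=I$.

Given a feasible $M$, choose random vectors $u_0,\dots,u_n$ with $\mathbb E_uu_iu_j^\top=M_{ij}$. Since $M_{ii}=M_{0i}$ and $\operatorname{tr}M_{00}\le1$, Cauchy–Schwarz gives
$$\Big(\sum_i\langle M_{ii},A_i\rangle\Big)^2=\Big(\mathbb E_u\Big\langle u_0,\sum_iA_iu_i\Big\rangle\Big)^2\le\sum_{i,j\ge1}\langle M_{ij},A_iA_j\rangle .$$

We have $M_{00}-M_{ii}=\mathbb E_u(u_0-u_i)(u_0-u_i)^\top\succeq0$. So the terms with $i=j$ sum to at most $\|\sum_iA_i^2\|$. This norm has expectation $\lesssim nd$, because $A_i^2\preceq\|x_i\|^2x_ix_i^\top+I$.

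For $i\ne j$, the symmetry of $M_{ij}$ lets us replace $A_iA_j$ by its transpose $A_jA_i$. Let $N$ be the block matrix with $N_{ij}=A_jA_i$ for $i\ne j$ and $N_{ii}=0$. The terms with $i\ne j$ sum to at most $\alpha n\|N\|$. Hence
$$\mathcal S_\alpha(x_1x_1^\top,\dots,x_nx_n^\top)\le\alpha+\frac1n\Big\|\sum_iA_i^2\Big\|^{1/2}+\sqrt{\alpha\|N\|/n}.$$
It remains to show that $\mathbb E\|N\|\lesssim n(1+\gamma)$.

By decoupling, we may replace $N$ by the matrix $N'$ with off-diagonal blocks $A_j'A_i$, where primes refer to an independent sample. Given that sample, the block rows $Y_1,\dots,Y_n$ of $N'$ are independent and centered.

*Variance.* Let $\omega=(\omega_1,\dots,\omega_n)$ with $\omega_j\in\mathbb R^d$. The $a$-th coordinate of $Y_i\omega$ is $\langle A_i,H_a\rangle$, where $H_a=\sum_{j\ne i}A_j'e_a\omega_j^\top$. Therefore
$$\mathbb E\big[\|Y_i\omega\|^2\mid x'\big]\le2\sum_a\|H_a\|_F^2=2\sum_{b=1}^d\Big\|\sum_{j\ne i}\omega_{jb}A_j'\Big\|_F^2\le2n\|K_n'\|\,\|\omega\|^2 .$$
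So $\|\mathbb E[N'^\top N'\mid x']\|\le2n^2\|K_n'\|$. The matrix $\mathbb E[N'N'^\top\mid x']$ is block diagonal, and its norm is at most $\mathbb E[\max_i\|Y_i\|^2\mid x']$.

*Largest row.* We have $Y_iY_i^\top=\sum_{j\ne i}A_j'A_i^2A_j'$ and $A_j'x_i=\langle x_j',x_i\rangle x_j'-x_i$. Hence
$$\|Y_i\|^2\le2\|x_i\|^2\max_j\langle x_j',x_i\rangle^2\,\Big\|\sum_jx_j'x_j'^\top\Big\|+2n\|x_i\|^4+\Big\|\sum_jA_j'^2\Big\| .$$
The variables $\max_i\|x_i\|^2$, $\max_{i,j}\langle x_j',x_i\rangle^2$ and $\|\sum_jx_j'x_j'^\top\|$ have $L^3$ norms $\lesssim d$, $d$ and $n$, respectively. Hölder's inequality gives $\mathbb E\max_i\|Y_i\|^2\lesssim nd^2=n^2\gamma^2$.

Applying (10) conditionally, and then (11), gives $\mathbb E\|N'\|^2\lesssim n^2(1+\gamma^2)$. ∎

### A.2 Proof of Proposition 1

**Upper bound.** We use a minimum distance estimator, as in Zhu, Jiao and Steinhardt (2022). Let $\chi(t)=\min\{|t|,1\}$ and $\Phi(\sigma)=\mathbb E\chi(\sigma g)$. On $[0,1]$, we have $\Phi'\ge\mathbb E[|g|\mathbf 1\{|g|<1\}]>0$.

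The function $\chi$ is 1-Lipschitz and takes values in $[0,1]$. Apply the VC inequality to the level sets of $\chi(\langle v,\cdot\rangle)$, using the clean sample under EC and SC and the observed sample under MC. With probability at least $0.9$,
$$\sup_{\|v\|=1}\Big|\frac1n\sum_i\chi(\langle v,z_i\rangle)-\Phi\big(\sqrt{v^\top\Sigma v}\big)\Big|\le C\sqrt{d/n}+\rho+\eta .$$
Let $\widehat\Sigma$ minimize the left side over matrices between $0$ and $I$. Then $|\sqrt{v^\top\widehat\Sigma v}-\sqrt{v^\top\Sigma v}|\le C\delta_{\rm stat}$ for every unit $v$. Hence $\|\widehat\Sigma-\Sigma\|\le2C\delta_{\rm stat}$.

**Lower bound.** The term $\sqrt{d/n}$ is the classical rate without contamination. The term $\eta$ is the Huber contamination bound of Chen, Gao and Ren (2018). It applies because, by Markov's inequality, Huber contamination of size $\eta/100$ respects our outlier budget with probability at least $0.99$.

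For the term $\rho$, we rescale the noise, as in Chao and Dobriban (2023). Multiply the first coordinate of each point of an $N(0,I)$ sample by $1-\rho/20$. This is allowed under MC, and it respects the EC budget with probability at least $0.99$. The result is a clean sample from a covariance matrix at distance at least $\rho/20$ from $I$. So no estimator achieves error below $\rho/40$. ∎
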